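\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\epi}{\epsilon_\pi}
\newcommand{\eeta}{\epsilon_\eta}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Minimax Rates for Counterfactual Density Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactual density can be summarized by its projection onto a parametric model. Kennedy, Balakrishnan and Wasserman showed that a one-step estimator of this projection is efficient up to two remainders: a product of propensity score and conditional density errors, and the squared error of a pilot density estimate. We improve both terms and give matching lower bounds. For any smooth distance and an $s$-smooth counterfactual density, the second term can be reduced from $n^{-2s/(2s+1)}$ to $n^{-4s/(4s+1)}+o(n^{-1/2})$, so efficiency requires $s>1/4$ rather than $s>1/2$. The conditional density need not be estimated consistently. When the conditional outcome law is accurate only in a negative Sobolev norm of order $t$, as for an estimated distribution function, we find the minimax rate up to constants. The usual product of errors is attainable if $t<s$, and a slower, explicit rate takes its place if $t>s$. When the nuisance functions have smoothness $\alpha$ and $\kappa$ in $d$ covariates, we obtain efficiency for $s>1/4$ and $\alpha+\kappa>d/2$, with no smoothness of the covariate density. Neither threshold can be lowered. If the covariate density among the treated is known, we find the minimax rate at all smoothness levels.
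\end{abstract}

\section{Introduction}

A treatment can change the shape of an outcome distribution in ways that its mean does not record. One way to describe the shape is to report the member of a parametric family that lies closest to the counterfactual density $p$. \citet{kbw}, henceforth KBW, developed this approach for a large class of distances. Their main result on projections (Theorem 3 in the arXiv version) says that a one-step estimator of the projection parameter $\beta_0$ has error equal to the average of the efficient influence function plus
\begin{equation}\label{eq:kbw}
O_\Pb\big(\|\hat\pi-\pi\|\,\|\hat\eta-\eta\|+\delta\,\|\hat p-p\|^2\big)+o_\Pb(n^{-1/2}).
\end{equation}
Here $\pi$ is the propensity score and $\eta$ is the conditional outcome density. The constant $\delta$ vanishes for $L_2$ and Kullback--Leibler projections, whose moment conditions are linear in $p$. It is positive for Hellinger and $\chi^2$ projections. Both terms in \eqref{eq:kbw} are demanding. The first calls for a good estimate of a conditional density. The second is of order $n^{-2s/(2s+1)}$ at best over $s$-smooth densities, which is negligible only if $s>1/2$.

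Two neighboring problems are well understood. Without confounding, a smooth integral functional of a density can be estimated at the optimal rate $n^{-1/2}+n^{-4s/(4s+1)}$ \citep{br,bm,kp}. For counterfactual means, higher-order influence functions improve on the product of errors under smoothness \citep{r08,r09,r17,liu}. The product is optimal if nothing is known beyond the accuracy of the nuisance estimates \citep{bkw,js}, and \citet{bonvini} study classes between these extremes. \citet{zlz} recently extended higher-order methods to implicitly defined causal parameters. Their equations are means of known functions of the counterfactual outcome, which corresponds to $\delta=0$.

Less is known when confounding and nonlinearity occur together. Debiased estimators of the whole counterfactual density or distribution have been studied by \citet{kim}, \citet{lc}, \citet{ham} and \citet{lf}. \citet{eg} give first-order corrections for functionals of conditional distribution functions, under a condition that the nonlinear remainder be small. We know of no result that improves \eqref{eq:kbw} when $\delta>0$, or that identifies the minimax rate for such projections. This paper does both.

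Sections \ref{sec:setup} and \ref{sec:target} define the target and two nuisance models, one based on generic nuisance estimates and one on smoothness. Section \ref{sec:lower} gives lower bounds. Section \ref{sec:est} contains the main result, Theorem \ref{thm:main}. It converts an estimator of counterfactual means, of which only two moments are controlled, into an estimator of any smooth projection. We use it to sharpen \eqref{eq:kbw} and to attain the lower bounds. Section \ref{sec:ill} compares the guarantees in examples, and all proofs are in the Appendix.

\section{Setup}\label{sec:setup}

We observe $n$ independent copies of $Z=(X,A,Y)\sim\Pb$, with covariates $X\in\R^d$, a discrete treatment $A$, and an outcome $Y\in[0,1]$. Fix a treatment level $a$ and let $T$ be the indicator of $A=a$. Write $\pi(x)=\Pb(T=1\mid X=x)$, let $\eta(y\mid x)$ be the density of $Y$ given $X=x$ and $T=1$, and put
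$$p(y)=\int\eta(y\mid x)\,d\Pb(x).$$
This is the density of the counterfactual $Y^a$ under consistency and exchangeability. Our results concern $p$ itself and use neither condition. Throughout, $0<c_0\le1/4$ and $C_0\ge4$ are fixed.

\begin{assumption}[Positivity]\label{as:pos}
$\pi(X)\ge c_0$ almost surely.
\end{assumption}

For a function $h$ of the outcome, let $\mu_h(x)=\int h(y)\eta(y\mid x)\,dy$. The counterfactual mean $\int hp$ has efficient influence function
$$\phi(h)=\frac{T}{\pi(X)}\{h(Y)-\mu_h(X)\}+\mu_h(X)-\int hp .$$

The norm $\|\cdot\|$ is that of $L_2[0,1]$ for functions of $y$, and that of $L_2(\Pb)$ for functions of $X$ or $Z$. The H\"older norm $\|\cdot\|_{C^s}$ bounds the derivatives of order $0,\dots,\lceil s\rceil-1$, and the H\"older constant of exponent $s+1-\lceil s\rceil$ of the highest ones. The $L_2$ Sobolev space of order $t\ge0$ on $[0,1]$ is $W^t$. We identify a density with its measure, and write $\nu(h)=\int h\,d\nu$. Constants in $\lesssim$ and $\asymp$ may depend on the model, the distance, $d$, the smoothness indices and the fixed bounds. They never depend on $n$, $\Pb$ or the nuisance errors.

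\section{Target Parameters}\label{sec:target}

\subsection{Projections}

Let $\{g(y;\beta):\beta\in B\}$ be an approximating model, not assumed correct, where $B\subset\R^k$ is a compact box. Following KBW, a discrepancy function $f$ defines
$$H(y,u,\beta)=f\{u,g(y;\beta)\}\,g(y;\beta),\qquad D_p(\beta)=\int H\{y,p(y),\beta\}\,dy .$$
The target $\beta_0=\beta(p)$ minimizes $D_p$ over $B$. For example, $H=(\sqrt u-\sqrt g)^2$ gives the Hellinger projection and $H=(u-g)^2/g$ the $\chi^2$ projection. Fix a compact interval $I\subset[0,\infty)$ and $s>0$.

\begin{assumption}[Smooth criterion]\label{as:H}
$H$ is infinitely differentiable on a neighborhood of $[0,1]\times I\times B$.
\end{assumption}

\begin{assumption}[Regular density]\label{as:p}
$p$ takes values in $I$ and $\|p\|_{C^s}\le C_0$. The point $\beta_0$ is at distance at least $c_0$ from the boundary of $B$, and $D_p(\beta)-D_p(\beta_0)\ge c_0|\beta-\beta_0|^2$ on $B$.
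\end{assumption}

Assumptions \ref{as:pos}--\ref{as:p} are in force from now on.

\begin{remark}
Assumption \ref{as:H} asks for more derivatives than KBW do. It holds for all five of their distances ($L_2^2$, Kullback--Leibler, $\chi^2$, Hellinger and smoothed total variation) when $g$ is smooth and positive and $0\notin I$. The conditions on $\beta_0$ hold for some $c_0$ whenever it is a unique interior minimizer with nonsingular Hessian.
\end{remark}

Define
$$\gamma(y)=\partial_u\nabla_\beta H\{y,p(y),\beta_0\},\qquad V=\nabla^2D_p(\beta_0).$$
Then $\|\gamma\|_{C^s}\lesssim1$, and the eigenvalues of $V$ are at least $2c_0$. Theorem 1 of KBW shows that the efficient influence function of $\beta_0$ is $-V^{-1}\phi(\gamma)$. We therefore measure an estimator by
$$\Rem(\hat\beta)=\E\big|\hat\beta-\beta_0+V^{-1}\Pn\phi(\gamma)\big| ,$$
and call it efficient if $\Rem(\hat\beta)=o(n^{-1/2})$. In that case $\sqrt n(\hat\beta-\beta_0)$ is asymptotically normal, with covariance equal to the efficiency bound. In every case $\E|\hat\beta-\beta_0|\lesssim n^{-1/2}+\Rem(\hat\beta)$.

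\subsection{Nuisance Models}

\paragraph{Generic nuisance estimates.}
Suppose we are given $\hat\pi\ge c_0$ and a conditional density $\hat\eta\le C_0$. As in KBW they come from separate data, and we treat them as fixed. Let $\hat\mu_h=\int h(y)\hat\eta(y\mid\cdot)\,dy$, and for $t\ge0$ put
$$\|\hat\eta-\eta\|_{-t}=\sup\big\{\|\hat\mu_h-\mu_h\|:\|h\|_{W^t}\le1\big\}.$$
This is the worst regression error over smooth transformations of $Y$. For $t>0$ it can be small although $\hat\eta$ is far from $\eta$ as a density. Integration by parts shows that for $t=1$ it is at most the $L_2(dy\times\Pb)$ distance between the conditional distribution functions. Let $\mathcal A_t(\epi,\eeta)$ be the set of $\Pb$ satisfying our assumptions and
$$\|\hat\pi-\pi\|\le\epi,\qquad \|\hat\eta-\eta\|_{-t}\le\eeta .$$
This class is structure-agnostic in the covariates, in the sense of \citet{bkw}. We always take $0<\epi\le1$, $n^{-1/2}\le\eeta\le1$ and $t\ne s$. The cost of confounding will be
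\begin{equation}\label{eq:omega}
\omega=\begin{cases}\epi\eeta,&t<s,\\[2pt]
\min\big\{\epi\eeta^{s/t},\ (\epi\eeta)^{2s/(s+t)}\big\},&t>s.\end{cases}
\end{equation}

\paragraph{Smooth nuisance functions.}
For $\alpha,\kappa>0$, let $\mathcal S(\alpha,\kappa)$ be the set of $\Pb$ satisfying our assumptions under which $X$ has a density $p_X$ on $[0,1]^d$ and
$$c_0\le p_X\le C_0,\qquad \|1/\pi\|_{C^\alpha}\le C_0,\qquad \sup_y\|\eta(y\mid\cdot)\|_{C^\kappa}\le C_0 .$$
No smoothness is required of $p_X$, or of $\eta(y\mid x)$ as a function of $y$. We write $\rho=(\alpha+\kappa)/d$, and $q=\pi p_X$ for the unnormalized covariate density among the treated.

\section{Efficiency Theory}\label{sec:lower}

The efficiency bound of KBW describes the best limiting variance. In this section we show when the $n^{-1/2}$ rate itself is out of reach. We need the projection to be nonlinear at one density.

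\begin{assumption}[Nondegeneracy]\label{as:nd}
There is an infinitely differentiable density $p_*$, with values in the interior of $I$, that satisfies Assumption \ref{as:p} with constants $2c_0$ and $C_0/2$. With $\beta_*=\beta(p_*)$, the function $\gamma_*=\partial_u\nabla_\beta H(\cdot,p_*,\beta_*)$ is not constant, and $\zeta=\partial_u^2\nabla_\beta H(\cdot,p_*,\beta_*)$ is not identically zero.
\end{assumption}

This is used only for lower bounds. Consider a smooth, positive, identifiable family of densities with nonsingular Fisher information, and let $p_*=g(\cdot;\beta_*)$ for an interior $\beta_*$. For the Hellinger and $\chi^2$ distances, $\gamma_*$ and $p_*\zeta$ are nonzero multiples of the score. So Assumption \ref{as:nd} holds if $I$ and $C_0$ are large enough and $c_0$ is small enough.

\begin{theorem}\label{thm:lowA}
Under Assumption \ref{as:nd}, with $\hat\pi=1/2$ and $\hat\eta(y\mid x)=p_*(y)$,
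\begin{equation}\label{eq:rateA}
\inf_{\hat\beta}\sup_{\mathcal A_t(\epi,\eeta)}\E|\hat\beta-\beta_0|\ \gtrsim\ n^{-1/2}+\min\big\{n^{-4s/(4s+1)},\ \eeta^{2s/(s+t)}\big\}+\omega .
\end{equation}
\end{theorem}

The change in $\omega$ at $t=s$ has a simple cause. To first order, estimating $\beta_0$ means estimating the counterfactual mean of $\gamma(Y)$, and for a nonlinear projection $\gamma$ is only as smooth as $p$. If $t>s$, confounding can hide at frequencies where $\gamma$ has mass but the guarantee on $\hat\eta$ is weak. This does not happen for $L_2$ or Kullback--Leibler projections, where $\gamma$ is as smooth as $g$.

\begin{theorem}\label{thm:lowS}
Under Assumption \ref{as:nd},
\begin{equation}\label{eq:rateS}
\inf_{\hat\beta}\sup_{\mathcal S(\alpha,\kappa)}\E|\hat\beta-\beta_0|\ \gtrsim\ n^{-1/2}+n^{-4s/(4s+1)}+n^{-2\rho/(2\rho+1)} .
\end{equation}
The bound continues to hold on the submodel where $q\equiv1/2$.
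\end{theorem}

The last two terms are the rates of \citet{bm} and \citet{r09}, whose constructions we adapt. It remains to show that the two sources of difficulty do not compound.

\section{Estimation and Inference}\label{sec:est}

\subsection{From Means to Projections}

Call a random finite signed measure $\nu$ on $[0,1]$ a \emph{base estimator with bias $b$} if $\|b\|_\infty\lesssim1$ and, for every bounded $h$,
\begin{equation}\label{eq:base}
\E\,\nu(h)=\int h\,(p+b),\qquad \var\{\nu(h)\}\lesssim\|h\|^2/n .
\end{equation}
Thus $\nu(h)$ estimates the counterfactual mean of $h(Y)$. It need not be a sample average, and $b$ need not be smooth. Let $\nu_0,\dots,\nu_3$ be independent copies, computed on four equal folds, and let $\bar\nu$ be their average. We ignore rounding of fold sizes, which changes $\Pn\phi(\gamma)$ by $O(1/n)$.

Put $\sigma=\min(s,1/2)$ and
$$r_n=n^{-4\sigma/(4\sigma+1)}=\max\{n^{-4s/(4s+1)},n^{-2/3}\}.$$
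Let $m$ be the largest power of two with $m^2\le n^{1/(4\sigma+1)}$, so that
\begin{equation}\label{eq:m}
m^{-8\sigma}\asymp m^2/n\asymp r_n,\qquad m^2\le n .
\end{equation}
Let $\Pi_J$ map a function or measure to its histogram on $J$ equal bins.

We first estimate $\Psi(F)=\int F\{y,p(y)\}\,dy$ for a smooth $F$. Let $\tilde p$ be $\Pi_{m^2}\nu_0$ truncated to $I$, and set
$$v_i=\nu_i-\tilde p,\qquad F_j(y)=\partial_u^jF\{y,\tilde p(y)\}/j!,\qquad \bar F_j=\Pi_{m^2}F_j .$$
Define $\hat\Psi(F)$ as the average, over all 24 orderings of the folds, of
\begin{equation}\label{eq:est}
\int F_0+v_1(F_1)+\int\bar F_2\,(\Pi_{m^4}v_1)(\Pi_{m^4}v_2)+\int\bar F_3\,(\Pi_{m^3}v_1)(\Pi_{m^3}v_2)(\Pi_{m^3}v_3).
\end{equation}
The pilot, the cubic term and the quadratic term thus use $m^2$, $m^3$ and $m^4$ bins.

\begin{lemma}\label{lem:main}
Let $F$ have continuous derivatives up to order four on $[0,1]\times I$, bounded by a fixed constant, and put $\dot F(y)=\partial_uF\{y,p(y)\}$. Then
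$$\E\big|\hat\Psi(F)-\Psi(F)-(\bar\nu-p)(\dot F)\big|\lesssim\|b\|^2+r_n .$$
\end{lemma}

\begin{remark}
Third-order expansions with Haar projections were used by \citet{bm} and \citet{kp} for a sample drawn from $p$. Placing independent estimators in the slots of a Taylor polynomial is a device used by \citet{kl}; see also \citet{ck}. What Lemma \ref{lem:main} adds is that \eqref{eq:base} suffices, and that a rough bias enters only through $\int\dot Fb$ and $\|b\|^2$, with no factor depending on the number of bins.
\end{remark}

Our estimator $\hat\beta$ is any measurable minimizer over $B$ of $\hat D(\beta)=\hat\Psi\{H(\cdot,\cdot,\beta)\}$.

\begin{theorem}\label{thm:main}
For every $s>0$ and every base estimator with bias $b$,
$$\E\big|\hat\beta-\beta_0+V^{-1}(\bar\nu-p)(\gamma)\big|\lesssim\|b\|^2+r_n .$$
\end{theorem}

Up to the stated remainder, $\hat\beta$ behaves as if $\gamma$ were known and we had applied the base estimator to its counterfactual mean. The bound holds in finite samples, and consistency of $\hat\beta$ is not assumed. Since $s$ can be replaced by any smaller value, a lower bound on the smoothness is enough to choose $m$.

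\subsection{Generic Nuisance Estimates}

The natural base estimator is the doubly robust one. On each fold, let $\nu^{\rm dr}(h)$ be the average of
$$\hat\varphi(h)=\frac{T}{\hat\pi(X)}\{h(Y)-\hat\mu_h(X)\}+\hat\mu_h(X).$$

\begin{corollary}\label{cor:dr}
Let $\|\hat\eta-\eta\|$ be the $L_2(\Pb)$ norm of $\int|\hat\eta(y\mid X)-\eta(y\mid X)|\,dy$, as in KBW. With the base estimator $\nu^{\rm dr}$,
$$\Rem(\hat\beta)\lesssim\|\hat\pi-\pi\|\,\|\hat\eta-\eta\|+r_n+\frac{\|\hat\pi-\pi\|+\|\hat\eta-\eta\|}{\sqrt n}.$$
\end{corollary}

This is \eqref{eq:kbw} with $\delta\|\hat p-p\|^2$ replaced by $r_n$, which is $o(n^{-1/2})$ when $s>1/4$. Above that threshold, every smooth projection has the doubly robust remainder that KBW obtain for $\delta=0$.

If $\hat\eta$ is accurate only in a weak norm, the bias of $\nu^{\rm dr}$ may be large at high frequencies. We then smooth $\nu^{\rm dr}$ before using it in \eqref{eq:est}. Smoothed doubly robust measures serve as density estimators in \citet{kim} and \citet{lc}. Here the resolution is instead chosen to balance smoothing bias against confounding bias.

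\begin{theorem}\label{thm:upA}
For any given $(\hat\pi,\hat\eta)$ there is an estimator, depending on $(s,t,\epi,\eeta)$, such that uniformly over $\mathcal A_t(\epi,\eeta)$,
$$\Rem(\hat\beta)\lesssim\omega+\min\big\{r_n,\ \eeta^{2s/(s+t)}\big\}+\frac{\epi+\eeta^{s/\max(s,t)}}{\sqrt n}.$$
It therefore attains the rate \eqref{eq:rateA}. It is efficient if $\epi,\eeta\to0$ and the last two terms of \eqref{eq:rateA} are $o(n^{-1/2})$.
\end{theorem}

Theorems \ref{thm:lowA} and \ref{thm:upA} determine, up to constants, the best guarantee that can be given in terms of $n$, $\epi$ and $\eeta$. The second entry of the minimum matters only if $\hat\eta$ already yields a pilot for $p$ that is better than the sample could provide. In that case a first-order correction suffices.

\subsection{Smooth Nuisance Functions}\label{sec:smooth}

Under smoothness the product of errors can also be improved. Split $[0,1]^d$ into $\lceil K^{1/d}\rceil^d$ equal cubes. Let $z(x)$ stack Lebesgue-orthonormal bases of the polynomials of degree at most $\lceil\max(\alpha,\kappa)\rceil$ on each cube, and put
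$$\bar z=\E z(X),\qquad \Omega=\E\{Tz(X)z(X)^\top\},\qquad c_h=\E\{Tz(X)h(Y)\}.$$
Split a fold into $L+2$ equal parts, giving independent sample versions $\hat z,\hat c_h,\hat\Omega_1,\dots,\hat\Omega_L$. For a block diagonal approximation $\Theta$ to $\Omega^{-1}$, let $\nu^{(K)}(h)$ be the average over all orderings of the parts of
\begin{equation}\label{eq:hoif}
\sum_{l=0}^L\hat z^\top(\Id-\Theta\hat\Omega_1)\cdots(\Id-\Theta\hat\Omega_l)\,\Theta\,\hat c_h .
\end{equation}
This is a version of the higher-order estimators of \citet{r08} and \citet{liu}.

\begin{theorem}\label{thm:upS}
The following hold uniformly over $\mathcal S(\alpha,\kappa)$.
\begin{enumerate}
\item[(a)] If $\alpha+\kappa>d/2$, there is an estimator, using no knowledge of $p_X$ or $q$, with $\Rem(\hat\beta)\lesssim r_n+o(n^{-1/2})$. It attains the rate \eqref{eq:rateS} for every $s>0$, and it is efficient if $s>1/4$.
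\item[(b)] If $q$ is known, there is an estimator attaining the rate \eqref{eq:rateS} for all $s,\alpha,\kappa>0$.
\end{enumerate}
\end{theorem}

Part (a) applies Theorem \ref{thm:main} to \eqref{eq:hoif}. Part (b) needs another step. When $\rho<1/2$, a small enough bias requires $K\gg n$, and using so noisy a base estimator throughout \eqref{eq:est} can inflate the variance too much. We therefore run \eqref{eq:est} with $K\asymp n$ and add a correction that pairs finer covariate resolutions with coarser outcome resolutions. This is in the spirit of the truncations of \citet{r17}.

\section{Illustration}\label{sec:ill}

We compare the guarantees for a Hellinger projection in three settings.

First, take a randomized trial with known $\pi$, a consistent $\hat\eta$, and $s=1/3$. With a minimax pilot, \eqref{eq:kbw} gives the rate $n^{-2/5}$. In Corollary \ref{cor:dr} the corresponding term is $n^{-4/7}$, so the estimator is efficient.

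Second, suppose the propensity score and the conditional distribution function are both estimated with error $\epsilon$, so that $t=1$. This does not make the conditional density error in \eqref{eq:kbw} small. If $s>1$, then $\omega=\epsilon^2$ and the usual condition $\epsilon=o(n^{-1/4})$ gives efficiency. If $1/4\le s<1$, then $\omega=\epsilon^{1+s}$, and the root-$n$ rate can be guaranteed exactly when $\epsilon\lesssim n^{-1/(2+2s)}$.

Third, take smooth nuisance functions, and suppose in addition that $\eta$ is $s$-smooth in $y$. With the usual nuisance rates, \eqref{eq:kbw} gives efficiency when
$$s>\frac12\qquad\text{and}\qquad\frac1{2+d/\alpha}+\frac1{2+d/\kappa+1/s}>\frac12 .$$
For $s=1$ and $\alpha=\kappa$ this means $\alpha>(1+\sqrt{17})d/8\approx0.64d$. Theorem \ref{thm:upS} needs only $\alpha>d/4$, without the extra smoothness in $y$.

\section{Discussion}

We have found the minimax rate for nonlinear projections of a counterfactual density given generic nuisance estimates, and the sharp smoothness thresholds for estimating them efficiently. Both follow from one reduction to counterfactual means, which also applies to any other estimator satisfying \eqref{eq:base}.

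Some cases remain open. We have not treated the boundary $t=s$, or the rate for $\alpha+\kappa\le d/2$ when $q$ is unknown. Theorem \ref{thm:lowA} uses one choice of $(\hat\pi,\hat\eta)$, so it shows optimality in the worst case over nuisance estimates. Our tuning depends on the smoothness indices and error levels. Adaptation, multivariate outcomes, and Hellinger projections of densities that approach zero all require further work.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{thm:lowA}}\label{app:lowA}

We use Le Cam's method \citep[Chapter 2]{tsy}. Suppose every parameter value under one prior is at distance at least $\Delta$ from every value under another, and the two mixture laws of the sample are within total variation $1/2$. Then the minimax risk is at least $\Delta/8$.

We also use Ingster's standard calculation. Let $d\Pb_\lambda/d\Pb_0=1+\sum_j\lambda_je_j$, where the $\lambda_j$ are independent uniform signs and the $e_j$ are centered and orthogonal in $L_2(\Pb_0)$. With $\lambda'$ an independent copy,
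\begin{equation}\label{eq:chi}
1+\chi^2(\E_\lambda\Pb_\lambda^n,\Pb_0^n)=\E\Big(1+\sum_j\lambda_j\lambda_j'\|e_j\|^2\Big)^n\le\prod_j\cosh(n\|e_j\|^2)\le\exp\Big(\frac{n^2}2\sum_j\|e_j\|^4\Big).
\end{equation}
In all constructions, the law of $(A,Y)$ given $X$ and $T=0$ is fixed, and $c>0$ is a sufficiently small constant.

\begin{lemma}\label{lem:pert}
Every density in a sufficiently small $C^s$ ball around $p_*$ satisfies Assumption \ref{as:p}. For two such densities,
\begin{equation}\label{eq:sep}
|\beta(p')-\beta(p)|\asymp\Big|\int\big[\nabla_\beta H\{y,p'(y),\beta(p)\}-\nabla_\beta H\{y,p(y),\beta(p)\}\big]dy\Big| .
\end{equation}
\end{lemma}

\begin{proof}
The difference $D_p-D_{p_*}$ and its first two derivatives are $O(\|p-p_*\|_\infty)$ on $B$. The quadratic growth of $D_{p_*}$ then gives $|\beta(p)-\beta_*|\lesssim\|p-p_*\|_\infty$ for any minimizer. The Hessian of $D_{p_*}$ at $\beta_*$ is at least $4c_0\Id$. So for $p$ close to $p_*$, the Hessian of $D_p$ is at least $2c_0\Id$ on a fixed ball around $\beta_*$. This gives the growth condition inside that ball. Outside it,
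$$D_p(\beta)-D_p\{\beta(p)\}\ge2c_0|\beta-\beta_*|^2-O(\|p-p_*\|_\infty)\ge c_0|\beta-\beta(p)|^2 .$$
Finally, $\nabla D_{p'}$ is bi-Lipschitz on the ball and vanishes at $\beta(p')$, while $\nabla D_p$ vanishes at $\beta(p)$. This proves \eqref{eq:sep}.
\end{proof}

\paragraph{Two perturbations.}
Let $w^\circ$ be a nonconstant coordinate of $\gamma_*$ minus its integral, so $\int\gamma_*w^\circ\ne0$. By \eqref{eq:sep} and a first-order expansion, for small $|\tau|$ and $|\tau'|$,
\begin{equation}\label{eq:lin}
|\beta(p_*+\tau w^\circ)-\beta(p_*+\tau'w^\circ)|\gtrsim|\tau-\tau'| .
\end{equation}

Next take an interval on which some coordinate of $\zeta$ is bounded away from zero, and split it into $J$ equal cells. Fix a subspace of $C_c^\infty(0,1)$ of dimension $k+\lceil t\rceil+2$ and rescale it to each cell. Its copy on cell $j$ contains a function $w_j$ with $\|w_j\|_\infty=1$ that is orthogonal to the $k$ coordinates of $\gamma_*$ and to the polynomials of degree at most $\lceil t\rceil$. All norms on the fixed subspace are equivalent. Hence for any signs, $w=\sum_j\pm w_j$ satisfies
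\begin{equation}\label{eq:w}
\int w=0,\quad\int\gamma_*w=0,\quad\Big|\int\zeta w^2\Big|\gtrsim1,\quad\|w\|_{C^s}\lesssim J^s,\quad\Big|\int hw\Big|\lesssim J^{-t}\|h\|_{W^t}.
\end{equation}
The last bound holds because, on the interval, $h$ is within $O(J^{-t}\|h\|_{W^t})$ in $L_2$ of a piecewise polynomial of degree $\lceil t\rceil$.

Let $0\le\tau'\le\tau\le cJ^{-s}$ and $\beta_\tau=\beta(p_*+\tau w)$. Applying \eqref{eq:sep} with $p=p_*$ gives $|\beta_\tau-\beta_*|\lesssim\tau^2$. For $p=p_*+\tau w$ and $p'=p_*+\tau'w$, the integral in \eqref{eq:sep} is therefore, up to sign,
$$\int_{\tau'}^\tau\!\int\partial_u\nabla_\beta H(y,p_*+\theta w,\beta_\tau)\,w\,dy\,d\theta=\int_{\tau'}^\tau\Big\{\theta\int\zeta w^2+O(\tau^2)\Big\}d\theta .$$
Consequently
\begin{equation}\label{eq:quad}
|\beta_\tau-\beta_{\tau'}|\gtrsim\tau(\tau-\tau').
\end{equation}

\paragraph{The first two terms.}
Let $X$ be uniform on $[0,1]^d$, $\pi=1/2$ and $\eta(y\mid x)=p(y)$. Compare $p_*$ with $p_*+cn^{-1/2}w^\circ$. Both laws are in the model because $\eeta\ge n^{-1/2}$, and their $\chi^2$ divergence is $O(c^2/n)$. So \eqref{eq:lin} gives the lower bound $n^{-1/2}$.

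Now compare $p_*$ with the mixture over $p_*+\tau\sum_j\lambda_jw_j$, where
$$J=\big\lceil\max\{n^{2/(4s+1)},\eeta^{-1/(s+t)}\}\big\rceil,\qquad\tau=cJ^{-s}.$$
These laws are in the model by \eqref{eq:w}, since $\tau J^{-t}\le c\eeta$. The exponent in \eqref{eq:chi} is $O(n^2\tau^4/J)=O(c^4)$. By \eqref{eq:quad} the separation is at least of order $J^{-2s}$, which is the second term of \eqref{eq:rateA}.

\paragraph{The confounding term.}
Keep $X$ uniform. Split $[0,1]^d$ into $K$ cells of equal volume, and let $\ell(x)$ equal $\lambda_j$ on one half of cell $j$ and $-\lambda_j$ on the other. Take a density $p^\circ$ close to $p_*$, a bounded $w$ with $\int w=0$, and $0<\delta_\pi,\delta_\eta\le c$. Under $\Pb_0$ let $\pi=1/2$ and $\eta=p^\circ$. Under $\Pb_\lambda$ let
$$\pi(x)=\frac{1+\delta_\pi\ell(x)}2,\qquad\eta(y\mid x)=p^\circ(y)+\frac{\delta_\eta\ell(x)w(y)}{1+\delta_\pi\ell(x)} .$$
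The likelihood ratio is $1+\ell(X)\{(2T-1)\delta_\pi+T\delta_\eta w(Y)/p^\circ(Y)\}$. The exponent in \eqref{eq:chi} is thus $O(n^2/K)$, which we make small by taking $K$ large. Under every $\Pb_\lambda$ the counterfactual density is
$$p^\circ-\frac{\delta_\pi\delta_\eta}{1-\delta_\pi^2}\,w .$$
Set $\delta_\pi=c\epi$. If $t<s$, take $p^\circ=p_*$, $w=w^\circ$ and $\delta_\eta=c\eeta$. All the laws are in the model, and \eqref{eq:lin} gives separation of order $\epi\eeta$.

If $t>s$, take $w=\sum_jw_j$ and
$$J=\big\lfloor\min\{\eeta^{-1/t},(\epi\eeta)^{-1/(s+t)}\}\big\rfloor,\qquad\tau=cJ^{-s},\qquad p^\circ=p_*+\tau w,\qquad\delta_\eta=c\eeta J^t .$$
The first entry of the minimum ensures $\delta_\eta\le c$. The second ensures $\delta_\pi\delta_\eta/(1-\delta_\pi^2)\le\tau$, so Lemma \ref{lem:pert} applies to both counterfactual densities. Also $J^{s+t}\gtrsim1/\eeta$, so \eqref{eq:w} gives $\|\hat\eta-\eta\|_{-t}\lesssim(\tau+\delta_\eta)J^{-t}\lesssim c\eeta$. All the laws are again in the model. By \eqref{eq:quad} the separation is at least of order
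$$\tau\delta_\pi\delta_\eta\asymp\epi\eeta J^{t-s}\asymp\omega .$$
The maximum of the three lower bounds is comparable to their sum. \qed

\subsection{Proof of Theorem \ref{thm:lowS}}

The first two constructions in Appendix \ref{app:lowA}, with $t=0$ and $\eeta=1$, lie in $\mathcal S(\alpha,\kappa)$ and have $q=1/2$. It remains to obtain the third term when $\rho<1/2$.

Split $[0,1]^d$ into $K\asymp n^{2/(2\rho+1)}$ equal cubes, with $K\ge n$. Fix a nonzero function in $C_c^\infty((0,1)^d)$, bounded by one and with integral zero, and let $\psi_j$ be its rescaling to cube $j$. Put $\ell=\sum_j\lambda_j\psi_j$, $\delta_\pi=cK^{-\alpha/d}$ and $\delta_\eta=cK^{-\kappa/d}$. Define two priors, indexed by a sign, by
$$1/\pi=2+\delta_\pi\ell,\qquad p_X=1+\delta_\pi\ell/2,\qquad\eta(y\mid x)=p_*(y)\pm\delta_\eta\ell(x)w^\circ(y).$$
Then $q=1/2$ and $p=p_*\pm\frac12\delta_\pi\delta_\eta(\int\ell^2)w^\circ$, where $\int\ell^2$ is a positive constant. These laws are in the model, and by \eqref{eq:lin} the separation is at least of order $K^{-\rho}\asymp n^{-2\rho/(2\rho+1)}$.

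Under every law, the labels of the cubes containing the $X_i$ are independent and uniform. Given the labels, both mixtures factor over cubes. Take as reference the law with $\delta_\pi=\delta_\eta=0$, conditioned on cube $j$. Put
$$e_0=\delta_\pi\psi_j(X)(1-T),\qquad e_1=\delta_\eta\psi_j(X)Tw^\circ(Y)/p_*(Y).$$
These are centered and orthogonal, with variances $v_0\le\delta_\pi^2$ and $v_1\lesssim\delta_\eta^2$, and $|e_0\pm e_1|\le1/2$. If the cube holds $N$ observations, the two mixture densities are
$$L_\pm=\frac12\sum_{\lambda\in\{-1,1\}}\prod_{i=1}^N\{1+\lambda(e_0\pm e_1)(Z_i)\}=\sum_{|S|\text{ even}}\ \prod_{i\in S}(e_0\pm e_1)(Z_i)\ \ge\ 2^{-N}.$$
Terms with different $S\subseteq\{1,\dots,N\}$ are orthogonal, so
$$\E(L_+-L_-)^2=2\sum_{l\ge2\text{ even}}\binom Nl\{(v_0+v_1)^l-(v_0-v_1)^l\}\le2\cdot3^Nv_0v_1\mathbf 1(N\ge2).$$
Here we used that the expression in braces is at most $2^lv_0v_1$ for even $l$. The squared Hellinger distance within the cube is thus $O\{6^Nv_0v_1\mathbf 1(N\ge2)\}$. Since $N$ is binomial with mean $n/K\le1$, we have $\E\{6^N\mathbf 1(N\ge2)\}\le\sum_{l\ge2}(6n/K)^l/l!\lesssim(n/K)^2$. By subadditivity over cubes, the squared Hellinger distance between the mixtures is $O(\delta_\pi^2\delta_\eta^2n^2/K)=O(c^4)$. Le Cam's method completes the proof. \qed

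\subsection{Proof of Lemma \ref{lem:main}}\label{app:lem}

Write $\xi_i=\nu_i-p-b$ and $e=p-\tilde p$, so that $v_i=e+b+\xi_i$. Both $e$ and $b$ are bounded. Applying \eqref{eq:base} to the indicator of a bin gives
\begin{equation}\label{eq:point}
\E\{\Pi_J\xi_i(y)\}^2\lesssim J/n\qquad\text{for all $y$ and $J$.}
\end{equation}
We also have $\|p-\Pi_Jp\|_\infty\lesssim J^{-\sigma}$.

\paragraph{The pilot.}
Truncation to $I$ does not increase the distance to $p$, so $|e|\lesssim m^{-2\sigma}+\min\{1,|\Pi_{m^2}(b+\xi_0)|\}$. Hence $e^4\lesssim m^{-8\sigma}+(\Pi_{m^2}b)^2+(\Pi_{m^2}\xi_0)^2$. By \eqref{eq:m} and \eqref{eq:point},
\begin{equation}\label{eq:pilot}
\Lambda:=\int e^4+\|b\|^2+r_n\qquad\text{satisfies}\qquad\E\Lambda\lesssim\|b\|^2+r_n .
\end{equation}
We now condition on $\nu_0$, and abbreviate $Q=\Pi_{m^4}$ and $R=\Pi_{m^3}$. The partitions are nested, so $\tilde p$ and the $\bar F_j$ are constant on the bins of both.

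\paragraph{The conditional mean.}
By independence, the conditional mean of \eqref{eq:est} is $M(e+b)$, where
$$M(w)=\int\{F_0+F_1w+\bar F_2(Qw)^2+\bar F_3(Rw)^3\}.$$
Its gradient is $G(w)=F_1+2\bar F_2Qw+3\bar F_3(Rw)^2$. Expanding the powers and using boundedness,
\begin{equation}\label{eq:M}
M(e+b)=M(e)+\int G(e)\,b+O(\|b\|^2).
\end{equation}
Note that $e-Qe=p-Qp$ and $e-Re=p-Rp$, and that each integrates to zero on the corresponding bins. Therefore
\begin{align*}
\int\bar F_2\{e^2-(Qe)^2\}&=\int\bar F_2(p-Qp)^2=O(m^{-8\sigma}),\\
\int\bar F_3\{e^3-(Re)^3\}&=\int\bar F_3\{3(Re)(p-Rp)^2+(p-Rp)^3\}=O(\Lambda).
\end{align*}
The last step uses Young's inequality $|Re|\,m^{-6\sigma}\le(Re)^4+m^{-8\sigma}$ and Jensen's inequality $\int(Re)^4\le\int e^4$.

For $j=2,3$ the function $F_j$ is Lipschitz on each pilot bin, so $|F_j-\bar F_j|\lesssim m^{-2}\le m^{-4\sigma}$. Replacing $\bar F_j$ by $F_j$ in $\int\bar F_je^j$ thus costs $O(m^{-4\sigma}\int e^2)=O(\Lambda)$. Taylor's theorem, with remainder $O(e^4)$, now gives $M(e)=\Psi(F)+O(\Lambda)$.

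Similarly $\dot F=F_1+2F_2e+O(e^2)$, so
\begin{equation}\label{eq:G}
\|G(e)-\dot F\|\lesssim m^{-4\sigma}+\|e^2\|\lesssim\Lambda^{1/2},\qquad\|G(e+b)-G(e)\|\lesssim\|b\|\le\Lambda^{1/2}.
\end{equation}
Inserting these bounds in \eqref{eq:M} gives $M(e+b)=\Psi(F)+\int\dot Fb+O(\Lambda)$.

\paragraph{The noise.}
Expand \eqref{eq:est} in $\xi_1,\xi_2,\xi_3$ and average over the six orderings of these folds. The terms with one noise factor sum to $\frac13\sum_{i=1}^3\xi_i\{G(e+b)\}$. By \eqref{eq:base} and \eqref{eq:G}, this differs from $\frac13\sum_{i=1}^3\xi_i(\dot F)$ by a centered variable with standard deviation $O\{(\Lambda/n)^{1/2}\}$. That is $O(\Lambda)$, since $\Lambda\ge1/n$.

Up to relabeling, a term with $j\ge2$ noise factors has the form
$$\int\chi\prod_{i=1}^j\Pi_J\xi_i=\xi_1\Big(\chi\prod_{i=2}^j\Pi_J\xi_i\Big),$$
where $\chi$ is bounded, constant on the $J$ bins, and fixed given $\nu_0$. Apply \eqref{eq:base} to $\xi_1$ conditionally on the other folds, and then \eqref{eq:point} to each of them. The second moment is $O\{n^{-1}(J/n)^{j-1}\}$. For $j=2$ we have $J\le m^4$, which gives $m^4/n^2$. For $j=3$ we have $J=m^3$, which gives $m^6/n^3\le m^4/n^2$. Both are $O(r_n^2)$.

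Finally, take expectations using \eqref{eq:pilot} and average over the choice of pilot fold. The leading terms become $\int\dot Fb+\frac14\sum_{i=0}^3\xi_i(\dot F)=(\bar\nu-p)(\dot F)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For a smooth function $U$ on $B$, let $N(U)$ be the largest supremum norm of its derivatives of order at most two. The fundamental theorem of calculus, applied once in each coordinate, gives
\begin{equation}\label{eq:sob}
N(U)\lesssim\sum_{|\mathbf j|\le k+2}\int_B|\partial^{\mathbf j}U(\beta)|\,d\beta .
\end{equation}
Take $U=\hat D-D_p$. Since $\hat\beta$ minimizes $\hat D$,
$$c_0|\hat\beta-\beta_0|^2\le D_p(\hat\beta)-D_p(\beta_0)\le U(\beta_0)-U(\hat\beta),$$
and hence
\begin{equation}\label{eq:crude}
|\hat\beta-\beta_0|\lesssim N(U).
\end{equation}
If $N(U)$ is below a small constant, then $\hat\beta$ is interior and
$$0=\nabla\hat D(\hat\beta)=V(\hat\beta-\beta_0)+\nabla U(\beta_0)+O\{N(U)^2\}.$$
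Together with \eqref{eq:crude}, this shows that in all cases
$$|\hat\beta-\beta_0+V^{-1}\nabla U(\beta_0)|\lesssim\min\{N(U),N(U)^2\}.$$

Write $U=U_1+U_2$, where $U_1(\beta)=(\bar\nu-p)\{\partial_uH(\cdot,p,\beta)\}$. Then $\nabla U_1(\beta_0)=(\bar\nu-p)(\gamma)$, and $\min\{N(U),N(U)^2\}\le4N(U_1)^2+2N(U_2)$. So
$$|\hat\beta-\beta_0+V^{-1}(\bar\nu-p)(\gamma)|\lesssim N(U_1)^2+N(U_2).$$
By \eqref{eq:base}, \eqref{eq:sob} and the Cauchy--Schwarz inequality, $\E N(U_1)^2\lesssim\|b\|^2+1/n$. The estimator \eqref{eq:est} is linear in $F$ and commutes with differentiation in $\beta$. Thus $\partial^{\mathbf j}U_2(\beta)$ is the remainder in Lemma \ref{lem:main} for $F=\partial_\beta^{\mathbf j}H(\cdot,\cdot,\beta)$. That lemma and \eqref{eq:sob} give $\E N(U_2)\lesssim\|b\|^2+r_n$. \qed

\subsection{Proof of Corollary \ref{cor:dr}}

By iterated expectation, $\nu^{\rm dr}$ has bias
$$b^{\rm dr}(y)=\int\Big\{\frac{\pi(x)}{\hat\pi(x)}-1\Big\}\{\eta(y\mid x)-\hat\eta(y\mid x)\}\,d\Pb(x),$$
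and $|b^{\rm dr}|\lesssim p+C_0\lesssim1$. Both $\E\{Th(Y)^2\}$ and $\|\mu_h\|^2$ are at most $\int h^2p$, and $\|\hat\mu_h\|^2\le C_0\|h\|^2$. Hence $\|\hat\varphi(h)\|\lesssim\|h\|$, and $\nu^{\rm dr}$ is a base estimator. By the Cauchy--Schwarz inequality,
$$\|b^{\rm dr}\|^2+\Big|\int\gamma b^{\rm dr}\Big|\lesssim\int|b^{\rm dr}|\lesssim\|\hat\pi-\pi\|\,\|\hat\eta-\eta\| .$$
Up to an additive constant, $\hat\varphi(\gamma)-\phi(\gamma)$ equals $T(1/\hat\pi-1/\pi)\{\gamma(Y)-\mu_\gamma\}+(1-T/\hat\pi)(\hat\mu_\gamma-\mu_\gamma)$. Therefore
\begin{equation}\label{eq:emp}
\E|(\Pn-\Pb)\hat\varphi(\gamma)-\Pn\phi(\gamma)|\lesssim n^{-1/2}\big(\|\hat\pi-\pi\|+\|\hat\mu_\gamma-\mu_\gamma\|\big).
\end{equation}
Since $\|\hat\mu_\gamma-\mu_\gamma\|\lesssim\|\hat\eta-\eta\|$, the claim follows from Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:upA}}

For powers of two $J$ above a fixed coarsest value, let $S_J$ be the orthogonal projection onto the boundary-corrected wavelet space of resolution $1/J$ \citep{cdv}. For sufficiently regular wavelets we have the standard bounds \citep[Section 4.3]{gn}
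$$\|S_Jh\|_\infty\lesssim\|h\|_\infty,\qquad\|h-S_Jh\|\lesssim J^{-s}\|h\|_{C^s},\qquad\|S_Jh\|_{W^t}\lesssim J^t\|h\| .$$
They give $\|(S_{2J}-S_J)\gamma\|_{W^t}\lesssim J^{t-s}$. Summing over levels and using $t\ne s$, we get $\|S_J\gamma\|_{W^t}\lesssim J^{(t-s)_+}$, and $\|\gamma\|_{W^t}\lesssim1$ if $t<s$. From the previous proof and the definition of the model,
\begin{equation}\label{eq:weak}
\|\hat\mu_h-\mu_h\|\lesssim\min\{\|h\|,\eeta\|h\|_{W^t}\},\qquad\Big|\int hb^{\rm dr}\Big|\lesssim\epi\|\hat\mu_h-\mu_h\| .
\end{equation}
It follows that
\begin{equation}\label{eq:mug}
\|\hat\mu_\gamma-\mu_\gamma\|\lesssim\eeta^{s/\max(s,t)} .
\end{equation}
For $t<s$ this is immediate. For $t>s$, split $\gamma=S_J\gamma+(\gamma-S_J\gamma)$ at $J\asymp\eeta^{-1/t}$.

\paragraph{Choice of base estimator.}
We construct a base estimator with
\begin{equation}\label{eq:goal}
\|b\|^2+\Big|\int\gamma b\Big|\lesssim\omega .
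\end{equation}
Suppose first that $t>s$ and $\epi\le\eeta^{s/t}$. Then $\omega=\epi\eeta^{s/t}\ge\epi^2$. We take $\nu=\nu^{\rm dr}$. By \eqref{eq:weak} and duality, $\|b\|\lesssim\epi$. By \eqref{eq:weak} and \eqref{eq:mug}, $|\int\gamma b|\lesssim\omega$.

In all other cases take $\nu(h)=\nu^{\rm dr}(S_Jh)$ with $J\asymp(\epi\eeta)^{-1/(s+t)}$. Then $J^{-2s}\lesssim\omega\asymp\epi\eeta J^{(t-s)_+}$. This is a base estimator with bias $b=S_Jb^{\rm dr}-(p-S_Jp)$. By \eqref{eq:weak} and duality, $\|b\|\lesssim\epi\eeta J^t+J^{-s}\asymp J^{-s}$. By orthogonality,
$$\Big|\int\gamma b\Big|\le\Big|\int b^{\rm dr}S_J\gamma\Big|+\|p-S_Jp\|\,\|\gamma-S_J\gamma\|\lesssim\epi\eeta J^{(t-s)_+}+J^{-2s}.$$
This proves \eqref{eq:goal}. Smoothing changes the centered part of $\bar\nu(\gamma)$ by $(\Pn-\Pb)\hat\varphi(S_J\gamma-\gamma)$, whose mean absolute value is $O(J^{-s}n^{-1/2})=O(\omega+1/n)$.

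Now combine Theorem \ref{thm:main} with \eqref{eq:emp}, \eqref{eq:mug} and \eqref{eq:goal}. This gives the stated bound with $r_n$ in place of the minimum.

\paragraph{The other entry of the minimum.}
Keep the same base estimator, and put $r_n'=\eeta^{2s/(s+t)}+1/n$. Form a new pilot $\tilde p$ by averaging $\hat\eta(\cdot\mid X_i)$ over fold 0, applying $S_{J'}$ with $J'\asymp\eeta^{-1/(s+t)}$, and truncating to $I$. By boundedness of $\hat\eta$ and \eqref{eq:weak}, the error $e=p-\tilde p$ satisfies
$$\E\|e\|^2\lesssim1/n+\eeta^2(J')^{2t}+(J')^{-2s}\lesssim r_n' .$$
Retain only the first two terms of \eqref{eq:est}, which amounts to a one-step correction as in KBW. Their sum is
$$\Psi(F)+(\nu_1-p)(\dot F)+(\nu_1-p)(F_1-\dot F)+O(\|e\|^2).$$
Given fold 0, the third term has mean absolute value $O\{\|e\|(\|b\|+n^{-1/2})\}$. After averaging over orderings, Lemma \ref{lem:main} thus holds for this estimator with $r_n'$ in place of $r_n$. So does Theorem \ref{thm:main}, by the same proof. Use whichever estimator has the smaller bound, and note that $1/n\le\eeta/\sqrt n$. \qed

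\subsection{Proof of Theorem \ref{thm:upS}}

Write $\|h\|_1=\int|h|\le\|h\|$. The matrix $\Omega=\int zz^\top q$ is block diagonal, with blocks of fixed size and eigenvalues in $[c_0^2,C_0]$. We have $|z(x)|\lesssim K^{1/2}$ and $\|\mu_h\|_{C^\kappa}\le C_0\|h\|_1$. Each block of $\bar z$ has norm $O(K^{-1/2})$, and each block of $c_h$ has norm $O(K^{-1/2}\|h\|_1)$. For now, let $\Theta$ be fixed, block diagonal and bounded in operator norm, and let $L$ be a constant.

\paragraph{Bias of $\nu^{(K)}$.}
Let $\mathcal Q$ be the projection onto the span of $z$ in $L_2(q)$. Then $\mathcal Q(1/\pi)=z^\top\Omega^{-1}\bar z$ and $\mathcal Q\mu_h=z^\top\Omega^{-1}c_h$. Since $\int hp=\int(1/\pi)\mu_h\,q$, Taylor approximation on each cube gives
$$\Big|\int hp-\bar z^\top\Omega^{-1}c_h\Big|=\Big|\int\{1/\pi-\mathcal Q(1/\pi)\}(\mu_h-\mathcal Q\mu_h)\,q\Big|\lesssim K^{-\rho}\|h\|_1 .$$
Put $\mathcal E=\Id-\Theta\Omega$. The mean of \eqref{eq:hoif} is $\bar z^\top(\Id-\mathcal E^{L+1})\Omega^{-1}c_h$. Hence the bias $b_K$ of $\nu^{(K)}$ satisfies
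\begin{equation}\label{eq:bK}
\|b_K\|_\infty\lesssim K^{-\rho}+\|\mathcal E\|_{\rm op}^{L+1}.
\end{equation}

\paragraph{Variance of $\nu^{(K)}$.}
Write each sample average in \eqref{eq:hoif} as its mean plus noise, and expand. Consider a term with $j\ge1$ noise factors. They come from independent parts, so its second moment is $O(n^{-j})$ times that of the kernel obtained by putting one uncentered observation in each of the $j$ slots. By block diagonality, the kernel vanishes unless all $j$ observations fall in the same cube. This has probability $O(K^{1-j})$.

On that event the kernel is at most a constant times $K^{j-1}T|h(Y)|$ if the slot of $\hat c_h$ holds an observation, and $K^{j-1}\|h\|$ otherwise. Indeed, the bound for one block with means in all slots is of order $K^{-1}$, and each observation raises it by a factor of order $K$. Since $\E\{Th(Y)^2\mid X\}\le C_0\|h\|^2$, the term has second moment
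\begin{equation}\label{eq:vK}
O\{n^{-1}(K/n)^{j-1}\|h\|^2\}.
\end{equation}

\paragraph{Part (a).}
Choose $\varepsilon>0$ with $(1-\varepsilon)\rho>1/2$, and take $K=n^{1-\varepsilon}$ and $L=\lceil8/\varepsilon\rceil$. Before forming the folds, reserve $\lceil n^{1-\varepsilon/2}\rceil$ observations to compute a sample version $\hat\Omega_0$. Let $\Theta$ be its inverse, or zero if it is singular.

The matrix $\hat\Omega_0$ has $O(K)$ entries in its blocks. Each averages variables whose size and variance are $O(K)$. By Bernstein's inequality and a union bound, $\|\hat\Omega_0-\Omega\|_{\rm op}\le n^{-\varepsilon/8}$ except with probability $O\{K\exp(-c'n^{\varepsilon/4})\}$, for some $c'>0$. The exceptional event contributes $o(n^{-1/2})$ to $\Rem(\hat\beta)$, because $B$ and $\phi(\gamma)$ are bounded. Condition on reserved data outside this event. For large $n$, $\Theta$ is then bounded and $\|\mathcal E\|_{\rm op}\lesssim n^{-\varepsilon/8}$. By \eqref{eq:bK} and \eqref{eq:vK}, $\nu^{(K)}$ is a base estimator with $\|b_K\|_\infty=o(n^{-1/2})$.

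By Theorem \ref{thm:main}, it remains to compare the centered part of $\bar\nu(\gamma)$ with $\Pn\phi(\gamma)$. We argue coordinatewise. Terms with two or more noise factors are $o(n^{-1/2})$ in $L_2$, by \eqref{eq:vK}. After averaging over orderings, the terms with one noise factor sum to the centered sample average of
$$\sum_{l=0}^L\big\{z^\top\mathcal E^l\Theta c_\gamma+T\gamma(Y)\,\bar z^\top\mathcal E^l\Theta z\big\}-\sum_{l=1}^L\sum_{i=1}^lT(\bar z^\top\mathcal E^{i-1}\Theta z)(z^\top\mathcal E^{l-i}\Theta c_\gamma),$$
where $z=z(X)$. By the block bounds and $\Theta=(\Id-\mathcal E)\Omega^{-1}$, this function is uniformly within $O(\|\mathcal E\|_{\rm op})$ of
$$\mathcal Q\mu_\gamma+T\,\mathcal Q(1/\pi)\,\{\gamma(Y)-\mathcal Q\mu_\gamma\}.$$
The functions $\mathcal Q\mu_\gamma$ and $\mathcal Q(1/\pi)$ are bounded, and they converge in $L_2(\Pb)$ to $\mu_\gamma$ and $1/\pi$, uniformly over the model. So the last display converges in $L_2(\Pb)$ to $\phi(\gamma)+\int\gamma p$. Finally, omitting the $o(n)$ reserved observations changes $\Pn\phi(\gamma)$ by $o(n^{-1/2})$ in $L_2$. This proves (a).

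\paragraph{Part (b).}
Now $\Omega$ is known, and we take $\Theta=\Omega^{-1}$ and $L=0$. Run the construction of Lemma \ref{lem:main} with $s$ replaced by $\sigma=\min(s,\rho/2,1/4)$. Then $r_n=n^{-4\sigma/(4\sigma+1)}$ has the order of \eqref{eq:rateS}, and $m^4\gtrsim n$. Let $K_0$ be the largest power of two not exceeding $\min(n,m^4)$, so that $m^2\le K_0\asymp n$. For $K\ge K_0$, \eqref{eq:bK} and \eqref{eq:vK} give
$$\|b_K\|_\infty\lesssim K^{-2\sigma},\qquad\var\{\nu^{(K)}(h)\}\lesssim K\|h\|^2/n^2 .$$
Use $\nu^{(K_0)}$ as the base estimator. Since $\|b_{K_0}\|^2\lesssim n^{-4\sigma}\le r_n$ and $n^{-1/2}\le r_n$, Lemma \ref{lem:main} gives
\begin{equation}\label{eq:pre}
\E\Big|\hat\Psi(F)-\Psi(F)-\int\dot Fb_{K_0}\Big|\lesssim r_n .
\end{equation}

To remove the remaining bias, fix one ordering of the folds and add the correction
$$\hat C(F)=\sum_K\{\nu^{(2K)}-\nu^{(K)}\}(h_K),\qquad h_K=F_1+2F_2\,\Pi_{J_K}v_1,\qquad J_K=m^6/K .$$
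The sum is over powers of two with $K_0\le K<m^4$, so $m^2\le J_K\le m^4$. The function $h_K$ uses folds 0 and 1, and the estimators in braces use fold 2.

In the notation of Appendix \ref{app:lem}, $h_K=\bar h_K+2F_2\Pi_{J_K}\xi_1$, where $\bar h_K=F_1+2F_2\Pi_{J_K}(e+b_{K_0})$. By \eqref{eq:point}, \eqref{eq:pilot} and $\dot F=F_1+2F_2e+O(e^2)$,
$$\E\|\bar h_K-\dot F\|\lesssim J_K^{-\sigma}+r_n^{1/2}\lesssim J_K^{-\sigma},\qquad\E\|h_K\|^2\lesssim1+J_K/n .$$
Put $d_K=b_{2K}-b_K$. The $K$th summand of $\hat C(F)$, minus $\int\dot Fd_K$, is the sum of three terms: $\int(\bar h_K-\dot F)d_K$, the noise $\xi_1\{\Pi_{J_K}(2F_2d_K)\}$ from fold 1, and the conditionally centered noise from fold 2. Their mean absolute values are at most of order
$$K^{-2\sigma}J_K^{-\sigma}=m^{-6\sigma}K^{-\sigma},\qquad\frac{K^{-2\sigma}}{\sqrt n},\qquad\frac{\sqrt K}n\Big(1+\sqrt{\frac{J_K}n}\Big)=\frac{\sqrt K}n+\frac{m^3}{n^{3/2}} .$$
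Summing over the $O(\log n)$ values of $K$,
$$\E\Big|\hat C(F)-\int\dot F(b_{m^4}-b_{K_0})\Big|\lesssim m^{-6\sigma}K_0^{-\sigma}+n^{-1/2}+\frac{m^2}n+r_n^{3/2}\log n\lesssim r_n ,$$
where we used $K_0\ge m^2$ and \eqref{eq:m}. Also $\|b_{m^4}\|\lesssim m^{-8\sigma}\asymp r_n$. With \eqref{eq:pre}, this gives $\E|\hat\Psi(F)+\hat C(F)-\Psi(F)|\lesssim r_n$.

The corrected estimator is still linear in $F$ and commutes with differentiation in $\beta$. Let $\hat\beta$ minimize $(\hat\Psi+\hat C)\{H(\cdot,\cdot,\beta)\}$ over $B$. Then \eqref{eq:sob} and \eqref{eq:crude} give $\E|\hat\beta-\beta_0|\lesssim r_n$. \qed

\end{document}
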